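# Spare Retrainings: Worst-Case versus Instance-Dependent Regret in Budgeted Improving Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a budgeted improving bandit, the agent may retrain $M$ times, and a later retraining removes more noise. Hard instances call for late retrainings and easy instances call for early ones, so the two compete for one budget. We ask how small the regret on a fixed instance can be when the worst-case regret must stay below $T^\rho$. We answer this for Gaussian arms, every $M$ and every feasible $\rho$, in both models of Tullii, Merlis and Perchet. The answer depends on the number $k$ of retrainings that the worst-case guarantee does not need. When retraining only reduces the variance, the optimal regret is proportional to the $(k+1)$-fold iterated logarithm of $T$, and we find the exact constant. We also show that data-dependent retraining times, which cannot improve the minimax exponent, reduce the instance-dependent regret of minimax-optimal policies. The gain is a factor exponential in $M$ for sublinear variance decay, and it is from polynomial to at most logarithmic in $T$ when retraining also raises the means.

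## 1 Introduction

Tullii, Merlis and Perchet [2025] introduced Budgeted Improving Bandits (BIB) to study when a deployed learning system should be retrained. Their agent can retrain $M$ times in $T$ rounds. In the Improvable Arms model (BIB-IA), a retraining at round $t$ brings the reward variance down to order $t^{-\alpha}$ and may raise all the means. In the Decreasing Biases model (BIB-DB), it shrinks a persistent observation bias instead. They determine the minimax exponent in both models, using schedules that are fixed in advance up to rounding.

These schedules wait polynomially long, because they guard against gaps that vanish with $T$. On a fixed instance, the agent would prefer to retrain far earlier. A retraining cannot be recovered once it is spent, so the two aims conflict. This leads to our question:

*Among the policies with worst-case regret $T^{\rho}$, what is the smallest regret achievable on each fixed instance?*

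In ordinary bandits the question has no trade-off, since a single policy is optimal in both senses. With a retraining budget, the answer is a staircase in $\rho$.

### 1.1 Outline and contributions

Let $m$ be the smallest budget with which worst-case exponent $\rho$ is achievable. We call the remaining $k=M-m$ retrainings *spare*. Write $C(\mu)=\sum_{i:\Delta_i>0}2/\Delta_i$, and let $\log^{(j)}$ be the $j$-fold logarithm. We prove matching upper and lower bounds for every entry of the following table. The numbers $x^\star$ and $y^\star$ are given in (3), and $\sigma,\phi$ are the noise levels.

| Spare retrainings | BIB-IA, variance only | BIB-IA, variance and means | BIB-DB |
|---|---|---|---|
| $k=0$ | $y^\star\sigma^2C(\mu)\log T$ | $\Theta(\log T)$ | $T^{x^\star+o(1)}$ |
| $k=1$ | $\frac{\sigma^2}{\alpha}C(\mu)\log\log T$ | $\Theta((\log T)^{1/(1+\alpha)})$ | exactly the rates $\omega((\log T)^{1/\alpha})$ |
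| $k\ge2$ | $\frac{\sigma^2}{\alpha}C(\mu)\log^{(k+1)}T$ | $\Theta((\log T)^{1/(1+\alpha)})$ | $\phi^2C(\mu)\log T$ |

We obtain two further results.

- **Adaptive retraining times matter.** Take $M=\alpha=1$ and variance-only retraining. The best minimax-optimal policy pays exactly $1/6$ of the Lai–Robbins regret, whereas the best one with a fixed schedule pays $1/2$. If retraining also raises the means, a fixed minimax-optimal schedule pays $T^{1/(2+\alpha)-o(1)}$ even on easy instances, while an adaptive one pays $O(\log T)$.
- **No budget gives bounded regret.** With unlimited variance-only retraining, the optimal regret is asymptotically $(\sum_i\Delta_i)\log^*T$.

Section 2 defines the models. Sections 3 and 4 treat BIB-IA and BIB-DB. Full proofs are in Appendices A and B.

### 1.2 Related Work

The closest work is Tullii et al. [2025], to whom the models and the minimax exponents are due. They leave instance-dependent bounds open. To our knowledge, neither such bounds nor their compatibility with worst-case guarantees have been studied in these models.

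For ordinary bandits, the instance-dependent benchmark is that of Lai and Robbins [1985]. It can be attained together with the minimax rate [Ménard and Garivier, 2017]. Our certification routine is a fixed-sample variant of double explore-then-commit [Jin et al., 2021]. We also borrow from that paper the idea of switching to a minimax policy when a test fails.

In batched bandits [Perchet et al., 2016], Gao et al. [2019] bound the power of adaptive grids by locating the epoch in which the grid overtakes a reference grid. Lemma 5 adapts their argument to events of polynomially small probability. For this we use the Hölder inequality for Rényi divergences, as in Mironov [2017]. Tower-like schedules and iterated logarithms of the *number of arms* appear in the work of Agarwal et al. [2017] on limited rounds of adaptivity.

Other works make information cheaper in different ways. Roychowdhury et al. [2025] study best-arm identification when the variance decays automatically. Hou et al. [2026] reduce the Lai–Robbins regret through a free exploration phase. Lu et al. [2026] study a cheap proxy that improves with use. In none of these does the agent schedule a finite number of irreversible improvements.

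## 2 Setting

The parameters $K\ge2$, $M\ge1$, $\alpha\in(0,1]$ and $\sigma,\phi,\bar c>0$ are fixed and known. The horizon $T$ is known and tends to infinity. The unknown means are $\mu\in(0,1)^K$, with gaps $\Delta_i=\max_l\mu_l-\mu_i$.

In each round the agent pulls one arm. At the end of a round $t<T$ it may retrain, at most $M$ times in total. Let $t_j$ be the round of the $j$-th retraining. We set $t_0=0$, and $t_j=T$ if there is no $j$-th retraining. *Epoch* $j$ consists of the rounds in $(t_j,t_{j+1}]$, and we put
$$v_j=\sigma^2(t_j\vee1)^{-\alpha}.$$

**Improvable Arms (BIB-IA).** Pulling arm $i$ in epoch $j$ gives an observed reward with law $\mathcal N(\mu_i+c_1+\dots+c_j,\,v_j)$. We write IA$_0$ for the case $c=0$. We write IA$_+$ for the case in which $c\in[0,\bar c]^M$ is an unknown part of the instance.

**Decreasing Biases (BIB-DB).** At the start of epoch $j$, hidden independent biases $B_{j,i}\sim\mathcal N(0,v_j)$ are drawn. Pulling arm $i$ earns mean reward $\mu_i$. The agent sees only a sample from $\mathcal N(\mu_i+B_{j,i},\phi^2)$. Here $c=0$.

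The benchmark plays a best arm and retrains after rounds $1,\dots,M$. If $N_i(t)$ counts the pulls of arm $i$ up to round $t$, the expected regret is
$$\mathcal R_T=\sum_i\Delta_i\,\mathbb E N_i(T)+\sum_{j=1}^Mc_j\,\mathbb E[t_j-j].\tag{1}$$

**Remark 1.** Tullii et al. state their upper bounds for bounded sub-Gaussian noise and use Gaussian instances for their lower bounds. We work in the Gaussian family throughout, with an exact power law, because sharp constants depend on the noise law.

Let $\Delta_{\min}$ be the difference between the two largest means. An instance is *regular* if $\Delta_{\min}>0$ and *tied* otherwise. A possibly randomized policy is

- *$\rho$-safe* if the supremum of $\mathcal R_T$ over all instances is at most $T^{\rho+o(1)}$;
- *$f$-consistent* if $\mathcal R_T\le f(T)^{o(1)}$ on each regular instance, and *consistent* if this holds with $f(T)=T$;
- *static* if its retraining times depend only on $T$.

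**Spare retrainings.** Put $(a,b)=(\alpha,2)$ in BIB-IA and $(a,b)=(\alpha/2,1)$ in BIB-DB. Define
$$F_q(x)=\frac{1-a^{q+1}x}{b\,(1+a+\dots+a^q)},\qquad q\ge0,\quad 0\le x<1.\tag{2}$$
In IA$_0$ and BIB-DB, this is the worst-case exponent available to an agent that has just retrained at round $T^x$ and has $q$ retrainings left. The associated *grid* is
$$x_0=x,\qquad x_{l+1}=bF_q(x)+ax_l.$$
It ends at $x_{q+1}=1$. It is strictly increasing, because its consecutive differences all have the same sign.

The minimax exponent with budget $q$ is $\rho_q=F_q(0)$ in IA$_0$ and BIB-DB. In IA$_+$ it is $\rho_0=1/2$, and $\rho_q=1/(2+\alpha)$ for $q\ge1$. Throughout, we fix $\rho\ge\rho_M$ and set
$$m=\min\{q:\rho_q\le\rho\},\qquad k=M-m.$$

When $k=0$ in IA$_0$ or BIB-DB, put $\beta=1+a+\dots+a^{M-1}$ and
$$x^\star=\frac{1-b\beta\rho}{a^M},\qquad y^\star=\frac{1-b\beta\rho}{b\beta+a^M}.\tag{3}$$
These solve $F_{M-1}(x^\star)=\rho$ and $F_{M-1}(y^\star)=\rho+y^\star$. The inequalities $\rho_M\le\rho<\rho_{M-1}$ give $0<x^\star\le b\rho<1$ and $0<y^\star<\rho$.

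**Notations.** We write $L_j=\log^{(j)}T$, with $L_0=T$ and $L=L_1$. The number $\log^*T$ is the least $j$ with $L_j\le1$. The symbol $\tilde O$ hides powers of $L$ and is uniform over instances. Other asymptotic statements about a fixed instance may depend on that instance. Policies are described for large $T$ and are arbitrary otherwise.

## 3 Budgeted Improving Bandits with Improvable Arms (BIB-IA)

All our policies are built from three routines. The first certifies that one arm is strictly best, at the Lai–Robbins cost.

> **Algorithm 1: Certify$(\ell)$**, for Gaussian arms of known constant variance $v$. Let $\varepsilon=\ell^{-1/8}$.
>
> 1. Pull each arm $\lceil\sqrt\ell\rceil$ times. Let $\hat\mu_i$ be the averages and $J$ the leader.
> 2. Set $g_J=\varepsilon$, and $g_i=\hat\mu_J-\hat\mu_i-4\varepsilon$ for $i\ne J$. Reject if some $g_i<\varepsilon$.
> 3. Pull each arm $i$ another $\lceil2v\ell/g_i^2\rceil$ times. Let $X_i$ be the average of these new samples.
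> 4. Accept $J$ if $X_J-X_i\ge g_i+2\varepsilon$ for all $i\neq J$. Otherwise reject.

**Lemma 1.** *Certify$(\ell)$ lasts $O(\ell^{5/4})$ rounds. Let $\theta$ be the vector of observation means.*

*(a) With probability at least $1-2e^{-\ell}$, it does not accept an arm $J$ with $\theta_J-\max_{i\ne J}\theta_i\le\varepsilon$.*

*(b) Fix a regular $\mu$. Uniformly over $\|\theta-\mu\|_\infty\le1/\ell$, it accepts the best arm of $\mu$ with probability $1-e^{-\Omega(\ell^{1/4})}$. It pulls each suboptimal arm $i$ at most $(1+o(1))2v\ell/\Delta_i^2$ times in expectation.*

The second routine is a *check*. Its input consists of independent estimates $X_i\sim\mathcal N(\mu_i+s,v)$, where $s$ is any common shift. It *passes with $J$* if $X_J-X_i>\sqrt{8vL}$ for all $i\ne J$. To *commit* means to play this $J$ until round $T$.

**Lemma 2.** *The check passes with a suboptimal arm with probability at most $KT^{-2}$. If $\Delta_{\min}^2\ge32vL$, it passes with the best arm with probability at least $1-KT^{-2}$. The arm with the largest $X_i$ is suboptimal with probability at most $Ke^{-\Delta_{\min}^2/(4v)}$.*

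The third routine is **Grid$(q,x)$**, a shifted form of the schedules of Tullii et al. It retrains at the rounds $\lceil T^{x_1}\rceil,\dots,\lceil T^{x_q}\rceil$ of the grid for $F_q(x)$. In each of the resulting $q+1$ stretches it runs a fresh copy of UCB. It must be launched before round $T^{x_1}$. If $x>0$, the latest retraining must have occurred at round $T^x$ or later.

**Lemma 3.** *(a) In IA$_0$, conditionally on the past, Grid$(q,x)$ has regret $\tilde O(T^{F_q(x)})$. On each regular instance its conditional regret is $O(L)$.*

*(b) In BIB-DB with $F_q(x)\ge1/2$, it contributes $\tilde O(T^{F_q(x)})$ to the regret, whatever the event on which it is launched. On a regular instance, a stretch whose biases are at most $\Delta_{\min}/4$ in absolute value has conditional regret $O(L)$.*

We first consider IA$_0$. Let **Open$(n)$** denote the following way of playing the first $n$ rounds. Run Certify$(\log n)$ with $v=\sigma^2$. Until round $n$, play the accepted arm, or run a fresh UCB if Certify rejected.

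> **Algorithm 2 ($k\ge1$).** Set $s_{k+1}=T$ and $s_j=\lceil(\log s_{j+1}\cdot\log\log s_{j+1})^{1/\alpha}\rceil$ for $j=k,\dots,1$. Retrain at $s_1,\dots,s_k$.
>
> 1. In epoch $0$, run Open$(s_1)$.
> 2. In each epoch $1\le j<k$, pull every arm once and then play the leader.
> 3. In epoch $k$, pull every arm once and check. Commit if the check passes. Otherwise run Grid$(m,0)$.

> **Algorithm 3 ($k=0$).** Set $n=\lceil T^{y^\star}\rceil$.
>
> 1. Run Certify$(\log n)$ with $v=\sigma^2$. If it rejects, run Grid$(M,0)$ until the end.
> 2. Otherwise play the accepted arm until round $n$, and retrain.
> 3. Pull every arm once and check. Commit if the check passes. Otherwise run Grid$(M-1,y^\star)$.

Define
$$\Psi(T)=\begin{cases}y^\star\log T,&k=0,\\ \alpha^{-1}\log^{(k+1)}T,&k\ge1.\end{cases}$$

**Theorem 1.** *In IA$_0$, the applicable algorithm has worst-case regret $\tilde O(T^\rho)$. On each regular instance,*
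$$\mathcal R_T\le(1+o(1))\,\sigma^2C(\mu)\,\Psi(T).$$
*For $k=0$, a static policy achieves the same with $x^\star$ in place of $y^\star$.*

*Sketch of proof.* (See Appendix A.2.1.) After a retraining at round $s$, one pull per arm identifies the best arm with error probability $e^{-\Omega(s^\alpha)}$. This protects an exponentially longer epoch. Only the first epoch needs ordinary exploration, and each spare retraining shortens it by a logarithm.

With no spare retraining, Algorithm 3 retrains too early for the worst case. On a hard instance this costs $T^{\rho+y^\star}$, but the certificate limits the probability of that mistake to order $T^{-y^\star}$. The same samples also protect the first $T^{y^\star}$ rounds. □

These rates and constants cannot be improved.

**Theorem 2.** *In IA$_0$, every $\rho$-safe and $L_k$-consistent policy satisfies, on each regular instance,*
$$\mathcal R_T\ge(1-o(1))\,\sigma^2C(\mu)\,\Psi(T).$$
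*If $k=0$ and the policy is static, the bound holds with $x^\star$ in place of $y^\star$.*

The consistency condition plays its usual role. Any policy with regret $O(\Psi)$ on all regular instances satisfies it.

*Sketch of proof.* (See Appendix A.2.2.) Suppose that arm $i$ is pulled too rarely. The policy cannot exclude that $i$ is best, so consistency forces it to retrain early. This repeats until $k+1$ retrainings are gone by round $T^\eta$, for a small $\eta$. The policy also cannot exclude that $i$ is tied with the best arm. Near a tie, the remaining budget is too small for $\rho$-safety. □

**The value of adaptive retraining times.** For $k=0$, the ratio between the optimal static and adaptive regrets is
$$\frac{x^\star}{y^\star}=1+\frac{2(1+\alpha+\dots+\alpha^{M-1})}{\alpha^M}.$$
At $\rho=\rho_M$ we have $x^\star\ge1-\alpha$ and $y^\star\le\alpha^M/2$. So for $\alpha<1$, an adaptive minimax-optimal policy pays an exponentially small fraction of the Lai–Robbins regret. A static one always pays at least a constant fraction.

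The next result shows where the hierarchy of iterated logarithms ends.

**Theorem 3.** *In IA$_0$ with no limit on the number of retrainings, some policy has $\mathcal R_T\le(\sum_i\Delta_i)\log^*T+O(1)$ on each regular instance. Every policy with regret $O(\log^*T)$ on all regular instances has $\mathcal R_T\ge(1-o(1))(\sum_i\Delta_i)\log^*T$ on each of them.*

Finally we turn to IA$_+$, where holding a retraining in reserve costs reward in every round. Here $k=0$ exactly when $M=1$ and $\rho<1/2$.

**Theorem 4.** *In IA$_+$, let $f=L$ if $k=0$, and $f=L^{1/(1+\alpha)}$ if $k\ge1$.*

*(a) Some policy has worst-case regret $\tilde O(T^\rho)$ and regret $O(f)$ on each regular instance.*

*(b) Every consistent $\rho$-safe policy has regret $\Omega(f)$ on each regular instance with $c_M>0$.*

*(c) If $\rho<1/2$, every static $\rho$-safe policy has regret at least $T^{(1-2\rho)/\alpha-o(1)}$ on each instance with $c_M>0$.*

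At the minimax exponent $\rho=1/(2+\alpha)$, the exponent in (c) is $\rho$ itself. A fixed schedule therefore pays its worst-case rate on every such instance.

## 4 Budgeted Improving Bandits with Decreasing Biases (BIB-DB)

In BIB-DB, the information available before the first retraining is bounded, however long the agent waits. The certificate used by Algorithm 3 is therefore unavailable, and spare retrainings become more valuable.

**Theorem 5.** *In BIB-DB, worst-case regret $\tilde O(T^\rho)$ can be achieved together with the following regret on each regular instance:*

*(a) $O(T^{x^\star})$ if $k=0$;*

*(b) $O(f)$ if $k=1$, for any prescribed $f$ with $f/L^{1/\alpha}\to\infty$;*

*(c) $(1+o(1))\phi^2C(\mu)L$ if $k\ge2$.*

*Sketch of proof.* (See Appendix B.1.) A retraining at a round much later than $L^{1/\alpha}$ makes the bias harmless for the whole horizon. With one spare retraining, the agent pays for this wait. With two, the first retraining identifies an arm to play while waiting for the second. □

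**Theorem 6.** *In BIB-DB, consider any $\rho$-safe policy.*

*(a) If $k=0$, then $\mathcal R_T(\mu)+\mathcal R_T(\mu')\ge T^{x^\star-o(1)}$ for any two regular instances with different best arms.*

*(b) If $k=1$ and the regret is $O(f)$ on every regular instance, then $f/L^{1/\alpha}\to\infty$.*

*(c) If the policy is consistent, then $\mathcal R_T\ge(1-o(1))\phi^2C(\mu)L$ on each regular instance.*

Part (a) involves two instances because a policy may blindly favor one arm. At $\rho=\rho_M$ its exponent is $x^\star=\rho_M$. Thus, unlike in BIB-IA, even an adaptive minimax-optimal policy pays its worst-case rate on fixed instances. The theorems also show that exactly two spare retrainings are needed for logarithmic regret, even when $\alpha=1$. With two, the bias has no first-order cost.

## 5 Conclusion

We determined how a worst-case guarantee limits instance-dependent regret in budgeted improving bandits. The number of spare retrainings sets the type of rate. When none is spare, adaptive timing still helps in BIB-IA, because the agent can certify that an early retraining is unlikely to be regretted. In BIB-DB the bias prevents such a certificate.

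Our results are asymptotic, with $K$ and $M$ fixed, and the instance-dependent upper bounds assume a unique best arm. Finite-time bounds, other noise families and the leading constants in Theorem 4 remain open.

## A BIB-IA Model

### A.1 Tools for the lower bounds

The two lemmas of this subsection hold in both models and are proved in Appendix A.3.

Let $\mathcal F_t$ contain the policy's internal randomness and the observed history up to the end of round $t$, including the retraining decision. Let $n_{j,i}(t)$ count the pulls of arm $i$ in epoch $j$ up to round $t$. For two mean vectors $\mu,\mu'$ with the same increments $c$, put $d=\mu'-\mu$ and
$$I_t=\sum_{j,i}\frac{d_i^2\,n_{j,i}(t)}{2v_j}\quad\text{(BIB-IA)},\qquad I_t=\sum_{j,i}\frac{d_i^2\,n_{j,i}(t)}{2(n_{j,i}(t)v_j+\phi^2)}\quad\text{(BIB-DB)}.$$
An event $E$ has *information at most $I$* if, for some stopping time $\tau\le T$, we have $E\in\mathcal F_\tau$ and $I_\tau\le I$ on $E$. This notion is symmetric in $\mu$ and $\mu'$.

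**Lemma 4.** *If $E$ has information at most $I$, then*
$$\sqrt{-\log\mathbb P_{\mu'}(E)}\le\sqrt{-\log\mathbb P_\mu(E)}+\sqrt I.$$

In particular, if $w\to\infty$ and $z<1$ is fixed, then
$$\mathbb P_{\mu'}(E)\le w^{-1+o(1)}\ \text{ and }\ I\le z\log w\quad\Longrightarrow\quad\mathbb P_\mu(E)\to0.\tag{4}$$

**Lemma 5.** *Consider a $\rho$-safe policy and a fixed tied instance with means $\theta$. For $1\le j\le M$ and $0\le x<1$,*
$$\mathbb P_\theta(t_j\le T^x)\le T^{\rho-F_{M-j}(x)+o(1)}.$$

Given a regular $\mu$ and a suboptimal arm $i$, we use the two alternatives
$$\mu^{=}=\mu+\Delta_ie_i,\qquad\mu^+=\mu+(\Delta_i+\delta)e_i.$$
Here $\delta>0$ is a constant small enough that $\mu^+\in(0,1)^K$. The first alternative is tied and the second is regular. Under $\mu^+$, each pull of an arm other than $i$ costs at least $\delta$. Hence, for $N<u\le T$,
$$\mathbb P_{\mu^+}(N_i(u)\le N)\le\frac{\mathcal R_T(\mu^+)}{\delta(u-N)}.\tag{5}$$

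### A.2 Proofs of Section 3

#### A.2.1 Proof of Theorem 1

**The opening.** By Lemma 1(a), playing a wrongly accepted arm in Open$(n)$ costs at most $n\cdot2/n=2$ in expectation. On a regular instance, rejection has probability $o(1)$. It is followed by regret $O(\log n)$, by the UCB bound (7) below. Lemma 1(b) therefore bounds the regret of Open$(n)$ by
$$(1+o(1))\,\sigma^2C(\mu)\log n.\tag{6}$$
By (7), its worst-case regret is $\tilde O(\sqrt n)$.

**Case $k\ge1$.** We have $\log s_j\sim\alpha^{-1}\log\log s_{j+1}$. Downward induction gives $\log s_j\sim\alpha^{-1}L_{k+2-j}$ for $j\le k$. In particular $\log s_1\sim\Psi(T)$.

Fix a regular instance. Epoch $0$ is bounded by (6). By Lemma 2, an epoch $1\le j<k$ costs at most
$$K+Ks_{j+1}\exp\!\big(-\Delta_{\min}^2s_j^\alpha/(4\sigma^2)\big)=O(1),$$
because $s_j^\alpha/\log s_{j+1}\to\infty$. In epoch $k$ we have $v_kL\to0$, so the check passes with the best arm with probability at least $1-KT^{-2}$. All rounds after $s_k$ therefore cost $O(1)$.

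On an arbitrary instance, the first $s_k+K$ rounds cost $\tilde O(1)$. A wrong commitment costs at most $K/T$ in expectation. Grid$(m,0)$ costs $\tilde O(T^{\rho_m})$, and $\rho_m\le\rho$. At most $k+m=M$ retrainings are used.

**Case $k=0$.** Fix a regular instance.

- Certify costs at most $(1+o(1))\sigma^2C(\mu)y^\star L$.
- Playing the accepted arm until round $n$ costs at most $2$.
- Rejection has probability $o(1)$ and is followed by regret $O(L)$, by Lemma 3.
- Step 3 costs $O(1)$, by Lemma 2.

For the worst case, the first $n+K$ rounds cost $O(T^{y^\star})$, and $y^\star<\rho$. Grid$(M,0)$ costs $\tilde O(T^{\rho_M})$, and a wrong commitment costs at most $K/T$.

It remains to bound the probability $p$ of launching Grid$(M-1,y^\star)$. Let $\varepsilon=(\log n)^{-1/8}$. If $\Delta_{\min}\le\varepsilon$, every acceptance is of the kind bounded in Lemma 1(a), so $p\le2/n$. If $\Delta_{\min}>\varepsilon$, then $\Delta_{\min}^2\ge32\sigma^2n^{-\alpha}L$ once $T$ exceeds a threshold independent of the instance. Lemma 2 then gives $p\le KT^{-2}$. In both cases this branch contributes
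$$O(T^{-y^\star})\cdot\tilde O\big(T^{F_{M-1}(y^\star)}\big)=\tilde O(T^\rho).$$

**Static policy.** Take $n=\lceil T^{x^\star}\rceil$. Run Open$(n)$, retrain, pull each arm once and check. Commit if the check passes, and run Grid$(M-1,x^\star)$ otherwise. In both cases, retrain at the times of this grid. The bound on regular instances follows from (6) and Lemma 2. The worst-case regret is $\tilde O(T^{x^\star/2}+T^\rho)=\tilde O(T^\rho)$, since $x^\star\le2\rho$. □

#### A.2.2 Proof of Theorem 2

Fix a regular $\mu$, a suboptimal arm $i$, and $0<z<z'<1$. Choose $\delta$ so that $z(1+\delta/\Delta_i)^2<z'$, and let
$$N=2\sigma^2z\,\Psi(T)/\Delta_i^2.$$
We show that $\mathbb P_\mu(N_i(T)\le N)\to0$. Summing over $i$ and letting $z\uparrow1$ then proves the theorem.

**Case $k=0$.** Let $u=\lfloor T^{y^\star}\rfloor$. The event $\{N_i(T)\le N\}$ is contained in the union of
$$E=\{t_1\ge u,\ N_i(u)\le N\}\quad\text{and}\quad G=\{t_1\le u,\ N_i(t_1)\le N\}.$$

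Consistency and (5) give $\mathbb P_{\mu^+}(E)\le T^{-y^\star+o(1)}$. With $\tau=u$, the information of $E$ between $\mu$ and $\mu^+$ is at most $N(\Delta_i+\delta)^2/(2\sigma^2)\le z'y^\star L$. By (4), $\mathbb P_\mu(E)\to0$.

Lemma 5 gives $\mathbb P_{\mu^=}(G)\le T^{\rho-F_{M-1}(y^\star)+o(1)}=T^{-y^\star+o(1)}$. With $\tau=t_1$, the information of $G$ between $\mu$ and $\mu^=$ is at most $zy^\star L$. By (4), $\mathbb P_\mu(G)\to0$.

For a static policy, fix $0<x<x^\star$. Since $F_{M-1}(x)>\rho$, Lemma 5 forces $t_1>T^x$ for large $T$. Repeat the argument with $x$ in place of $y^\star$ in the definitions of $N$ and $u$. The event $G$ is now empty. Finally let $x\uparrow x^\star$.

**Case $k\ge1$.** If $m\ge1$, choose $\eta\in(0,1)$ with $F_{m-1}(\eta)>\rho$. This is possible because $\rho<\rho_{m-1}$. If $m=0$, take $\eta=1/2$. Set
$$u_0=0,\qquad u_1=\lfloor L_k^{z'/\alpha}\rfloor,\qquad u_j=\lfloor L_{k+1-j}^{\eta}\rfloor\quad(2\le j\le k+1).$$
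This sequence is increasing for large $T$, and $u_{k+1}=\lfloor T^\eta\rfloor$. For $1\le j\le k$ we have
$$u_j^\alpha\le L_{k+1-j}^{\max(z',\eta)},\qquad N=O(\log L_{k+1-j}),\qquad\log u_{j+1}\sim\eta L_{k+1-j}.$$
It follows that $Nu_j^\alpha=o(\log u_{j+1})$.

Define
$$E_j=\{t_j\le u_j,\ t_{j+1}\ge u_{j+1},\ N_i(u_{j+1})\le N\}\qquad(0\le j\le k),$$
$$G=\{t_k\le u_k,\ t_{k+1}\le u_{k+1},\ N_i(t_{k+1})\le N\}.$$
These events cover $\{N_i(T)\le N\}$. Indeed, on that event, if $j\le k+1$ is the first index with $t_j>u_j$, then $E_{j-1}$ holds. If there is no such index, then $G$ holds.

Each $u_{j+1}$ is at least a fixed positive power of $L_k$. So $L_k$-consistency and (5) give $\mathbb P_{\mu^+}(E_j)\le u_{j+1}^{-1+o(1)}$. We bound the information between $\mu$ and $\mu^+$ at $\tau=u_{j+1}$.

- For $E_0$ it is at most $z(1+\delta/\Delta_i)^2L_{k+1}/\alpha$, whereas $\log u_1\sim z'L_{k+1}/\alpha$.
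- On $E_j$ with $j\ge1$, all variances up to round $u_{j+1}$ are at least $\sigma^2u_j^{-\alpha}$. The information is therefore at most $Nu_j^\alpha/(2\sigma^2)=o(\log u_{j+1})$.

By (4), $\mathbb P_\mu(E_j)\to0$ for every $j$.

If $m=0$, then $t_{k+1}=T$ and $G$ is empty. If $m\ge1$, Lemma 5 with $j=k+1$ gives $\mathbb P_{\mu^=}(G)\le T^{-\gamma+o(1)}$, where $\gamma=F_{m-1}(\eta)-\rho>0$. With $\tau=t_{k+1}$, the information of $G$ between $\mu$ and $\mu^=$ is at most $Nu_k^\alpha/(2\sigma^2)=o(L)$. By (4), $\mathbb P_\mu(G)\to0$. □

#### A.2.3 Proof of Theorem 3

**Upper bound.** Let $s_1$ be a large constant depending on $K$ and $\alpha$, and let $s_{j+1}=\lceil\exp(s_j^{\alpha/2})\rceil$. Retrain at each $s_j<T$. Play arbitrarily in epoch $0$. In each later epoch, pull every arm once and then play the leader.

By Lemma 2, epoch $j\ge1$ costs at most
$$\sum_i\Delta_i+Ks_{j+1}\exp\!\big(-\Delta_{\min}^2s_j^\alpha/(4\sigma^2)\big).$$
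The second terms are summable in $j$. For large $s_1$, the numbers $w_j=s_j^{\alpha/4}$ satisfy $w_1>1$ and $w_{j+1}\ge e^{w_j}$. Hence at most $\log^*T$ of the $s_j$ lie below $T$.

**Lower bound.** Fix a suboptimal arm $i$. Let $u_0=\log^*T$ and $u_{j+1}=\lceil\exp(u_j^3)\rceil$. Whenever $u_{j+1}\le T$, let $E_j$ be the event that arm $i$ is not pulled in $(u_j,u_{j+1}]$.

For large $T$ and all such $j$, (5) gives
$$\mathbb P_{\mu^+}(E_j)\le\frac{O(u_0)}{u_{j+1}-u_j}\le e^{-u_j^3/2}.$$
With $\tau=u_{j+1}$, the information of $E_j$ is at most $u_j^{1+\alpha}/(2\sigma^2)\le u_j^2/(2\sigma^2)$. Lemma 4, whose proof does not use the budget, gives $\sup_j\mathbb P_\mu(E_j)\to0$.

For large $T$ we have $u_{j+1}^4\le\exp(u_j^4)$, so $\log^*u_j\le j+\log^*(u_0^4)$. There are thus at least $(1-o(1))\log^*T$ disjoint intervals of this form. Each contains a pull of arm $i$ with probability $1-o(1)$, uniformly. Hence $\mathbb EN_i(T)\ge(1-o(1))\log^*T$. □

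#### A.2.4 Proof of Theorem 4

**(a)** If $k\ge1$, play arbitrarily until round $\lceil f\rceil$ and retrain. If $k=0$, skip this step. In both cases the current variance $v$ satisfies $vL\le\sigma^2f$.

Next, cycle through the arms at most $\lceil L^2\rceil$ times. After cycle $n$, check the averages over these cycles, which have variance $v/n$.

- At the first pass, commit and spend all remaining retrainings in consecutive rounds.
- If no check passes, play arbitrarily until round $u=\lceil T^{1/(2+\alpha)}\rceil$. Spend all remaining retrainings in consecutive rounds, and then run a fresh UCB.

A wrong commitment has probability $O(L^2T^{-2})$, and the regret along any trajectory is $O(T)$. On a regular instance, except with probability $O(L^2T^{-2})$, the policy commits correctly by cycle $\lceil32vL/\Delta_{\min}^2\rceil=O(f)$. Both sums in (1) are therefore $O(f)$.

On any instance, all retrainings occur by round $u+M$. The delays and the first $u+M$ rounds thus cost $O(u)$. If a retraining was left at round $u$, then by (7) the final UCB costs $\tilde O(\sqrt{Tu^{-\alpha}})=\tilde O(u)$. If none was left, then $M=k=1$, so $\rho\ge1/2$, and the final UCB costs $\tilde O(\sqrt T)$.

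**(b)** Fix a suboptimal arm $i$ and a small constant $\zeta>0$.

For $k\ge1$, let $N=\zeta f$ and $E=\{t_M\le N,\ N_i(T)\le N\}$. Consistency and (5) give $\mathbb P_{\mu^+}(E)\le T^{-1+o(1)}$. The information of $E$ is at most $N^{1+\alpha}/(2\sigma^2)\le L/2$. By (4), $\mathbb P_\mu(E)\to0$. Hence
$$\mathcal R_T\ge(1-o(1))\min\{c_M(N-M),\ \Delta_iN\}.$$

For $k=0$, we have $M=1$ and $\rho<1/2$. Choose $\eta\in(0,1)$ with $\gamma=F_0(\eta)-\rho>0$, and let $E=\{t_1\le\zeta L\}$. Lemma 5 gives $\mathbb P_{\mu^=}(E)\le T^{-\gamma+o(1)}$. With $\tau=t_1$, the information is at most $\zeta L/(2\sigma^2)\le\gamma L/2$. By (4), $\mathbb P_\mu(E)\to0$, so $\mathcal R_T\ge(1-o(1))c_1\zeta L$.

**(c)** For $0\le x<(1-2\rho)/\alpha$ we have $F_0(x)>\rho$. Lemma 5 with $j=M$ forces $t_M>T^x$ for large $T$. The claim follows from (1). □

### A.3 Proofs of the lemmas

#### A.3.1 Proof of Lemma 1

Step 3 is reached only if all $g_i\ge\varepsilon$. This gives the bound on the duration.

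(a) Condition on step 1, and suppose that $\theta_J-\theta_i\le\varepsilon$ for some $i\ne J$. Acceptance requires $X_J\ge\theta_J+g_J$ or $X_i\le\theta_i-g_i$. By the choice of sample sizes, each of these events has probability at most $e^{-\ell}$.

(b) Except with probability $2Ke^{-\ell^{1/4}/(8v)}$, all averages in step 1 are within $\varepsilon/2$ of their means. On this event, for large $\ell$, the leader $J$ is the best arm of $\mu$, and for $i\ne J$,
$$\theta_J-\theta_i-5\varepsilon\le g_i\le\theta_J-\theta_i-3\varepsilon.$$
Thus $g_i=\Delta_i+o(1)$, and step 2 does not reject. Arm $i$ is then pulled $(1+o(1))2v\ell/\Delta_i^2$ times. The complementary event adds only $o(1)$ pulls in expectation.

On the same event, every arm receives $\Omega(\ell)$ pulls in step 3. So all $X_i$ are within $\varepsilon/2$ of their means, except with probability $e^{-\Omega(\ell^{3/4})}$. In that case $X_J-X_i\ge\theta_J-\theta_i-\varepsilon\ge g_i+2\varepsilon$, and $J$ is accepted. □

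#### A.3.2 Proof of Lemma 2

Each difference $X_i-X_l$ is Gaussian with mean $\mu_i-\mu_l$ and variance $2v$. It exceeds its mean by $u$ with probability at most $e^{-u^2/(4v)}$. Compare each arm with a best arm and take a union bound. Use $u=\sqrt{8vL}$ for the first two claims and $u=\Delta_{\min}$ for the third. □

#### A.3.3 Proof of Lemma 3

We use Theorems 7.1 and 7.2 of Lattimore and Szepesvári [2020], rescaled to variance $v$. On a Gaussian bandit with known variance $v$ and horizon $n$, UCB with confidence parameter $n^{-2}$ has regret at most
$$3\sum_i\Delta_i+\min\Big\{\sum_{i:\Delta_i>0}\frac{16v\log n}{\Delta_i},\ 8\sqrt{vKn\log n}\Big\}.\tag{7}$$

Stretch $l$ has length $n\le\lceil T^{x_{l+1}}\rceil$, and it lies in an epoch $j$ with $v_j\le\sigma^2T^{-\alpha x_l}$. Part (a) follows from (7), because $x_{l+1}-\alpha x_l=2F_q(x)$.

For (b), condition on the past and on the biases of the stretch, and let $\bar B$ be their largest absolute value. True and biased gaps differ by at most $2\bar B$. By (7), the stretch costs at most
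$$3K(1+2\bar B)+8\phi\sqrt{KnL}+2n\bar B.$$
Replace $n$ by $\lceil T^{x_{l+1}}\rceil$. The bound is nonnegative, so we may drop the indicator of the launch event before taking expectations. We have $\mathbb E\bar B=O(T^{-\alpha x_l/2})$ and $x_{l+1}-\alpha x_l/2=F_q(x)\ge1/2$. This proves the first claim.

If $\bar B\le\Delta_{\min}/4$, the best arm is unchanged and each biased gap is at least half the true gap. The second claim then follows from (7). □

#### A.3.4 Proof of Lemma 4

Given the past and the chosen arm, the next observation is Gaussian, with the same variance under both instances. We claim that the Kullback–Leibler divergence between these two conditional laws is $D_t=I_t-I_{t-1}$.

In BIB-IA this is immediate. In BIB-DB, suppose that arm $i$ has produced $n$ observations with sum $S$ in the current epoch $j$. By Gaussian conjugacy, its next observation has mean and variance
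$$\frac{\phi^2\mu_i+v_jS}{nv_j+\phi^2}\qquad\text{and}\qquad\phi^2\,\frac{(n+1)v_j+\phi^2}{nv_j+\phi^2}.$$
The divergence is therefore
$$\frac{d_i^2\phi^2}{2(nv_j+\phi^2)((n+1)v_j+\phi^2)}=\frac{d_i^2}{2}\Big(\frac{n+1}{(n+1)v_j+\phi^2}-\frac n{nv_j+\phi^2}\Big),$$
which proves the claim.

Let $\Lambda_t=\log(d\mathbb P_\mu/d\mathbb P_{\mu'})$ on $\mathcal F_t$. Under $\mathbb P_\mu$, its increments are conditionally $\mathcal N(D_t,2D_t)$. Hence $\exp(\lambda\Lambda_t-\lambda(1+\lambda)I_t)$ is a martingale of mean one for each $\lambda>0$. Optional stopping gives $\mathbb E_\mu[\mathbf 1_Ee^{\lambda\Lambda_\tau}]\le e^{\lambda(1+\lambda)I}$. By Hölder's inequality,
$$\mathbb P_\mu(E)\le\mathbb E_\mu[\mathbf 1_Ee^{-\Lambda_\tau}]^{\frac\lambda{1+\lambda}}\,\mathbb E_\mu[\mathbf 1_Ee^{\lambda\Lambda_\tau}]^{\frac1{1+\lambda}}\le\mathbb P_{\mu'}(E)^{\frac\lambda{1+\lambda}}e^{\lambda I}.$$
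Equivalently,
$$-\log\mathbb P_{\mu'}(E)\le(1+1/\lambda)\big(-\log\mathbb P_\mu(E)\big)+(1+\lambda)I.$$
Taking the infimum over $\lambda>0$ proves the lemma. □

#### A.3.5 Proof of Lemma 5

Put $q=M-j$ and $r=F_q(x)$. We may assume $r>\rho$, since otherwise there is nothing to prove. Let $x_0,\dots,x_{q+1}$ be the grid for $F_q(x)$. Put $u_l=\lfloor T^{x_l}\rfloor$ and $p=\mathbb P_\theta(t_j\le u_0)$.

On the event $\{t_j\le u_0\}$, let $l\le q$ be the largest index with $t_{j+l}\le u_l$. Then $t_{j+l+1}\ge u_{l+1}$; for $l=q$, both sides equal $T$. Moreover, one of two fixed best arms of $\theta$ is pulled at most $u_{l+1}/2$ times by round $u_{l+1}$. So there are a deterministic index $l$ and a best arm $i$, possibly depending on $T$, such that
$$E=\{t_{j+l}\le u_l,\ t_{j+l+1}\ge u_{l+1},\ N_i(u_{l+1})\le u_{l+1}/2\}$$
satisfies $\mathbb P_\theta(E)\ge p/(2M)$.

Let $d_0=(1-\theta_i)/2$, $d=d_0T^{r-x_{l+1}}$ and $\theta'=\theta+de_i$. Since $x_{l+1}\ge br\ge r$, we have $\theta'\in(0,1)^K$. On $E$, every epoch meeting the first $u_{l+1}$ rounds has variance parameter at least $\sigma^2u_l^{-\alpha}$. With $\tau=u_{l+1}$, the grid recursion bounds the information of $E$ by
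$$\frac{d^2u_{l+1}u_l^\alpha}{2\sigma^2}\le\frac{d_0^2}{2\sigma^2}\quad\text{(BIB-IA)},\qquad\frac{(M+1)d^2u_l^\alpha}{2\sigma^2}\le\frac{(M+1)d_0^2}{2\sigma^2}\quad\text{(BIB-DB)}.$$

Under $\theta'$, every arm other than $i$ has gap at least $d$. Therefore
$$\mathcal R_T(\theta')\ge\frac{d\,u_{l+1}}2\,\mathbb P_{\theta'}(E)\ge\frac{d_0T^r}4\,\mathbb P_{\theta'}(E).$$
Safety gives $\mathbb P_{\theta'}(E)\le T^{\rho-r+o(1)}$. The information is bounded, so Lemma 4 gives $\mathbb P_\theta(E)\le T^{\rho-r+o(1)}$. The same bound follows for $p$. □

## B BIB-DB Model

### B.1 Proof of Theorem 5

Every grid used below has exponent at least $\rho_M>1/2$, so Lemma 3(b) applies.

**(a)** Play arbitrarily until round $\lceil T^{x^\star}\rceil$, retrain, and run Grid$(M-1,x^\star)$. Since $x^\star\le\rho$, the worst-case regret is $\tilde O(T^\rho)$.

After the first retraining, all biases have polynomially small variance. On a regular instance, they are all at most $\Delta_{\min}/4$ in absolute value, except with probability $o(1/T)$. The regret is therefore $O(T^{x^\star}+L)$.

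**(b)** Let $s=\lceil\min\{f,L^{2/\alpha}\}\rceil$. Play arbitrarily until round $s$, retrain, and pull each arm $s$ times. The averages are independent Gaussians with means $\mu_i$ and variance $v=\sigma^2s^{-\alpha}+\phi^2/s=o(1/L)$. Check them. Commit if the check passes, and run Grid$(m,0)$ otherwise.

By Lemmas 2 and 3, the worst-case regret is $\tilde O(T^{\rho_m})$. On a regular instance, Lemma 2 bounds the regret by $(K+1)s+K/T=O(f)$ for large $T$.

**(c)** Retrain at $s_1=\lceil\sqrt L\rceil$ and at $s_2=\lceil L^{5/\alpha}\rceil$.

- In epoch $0$, play arbitrarily.
- In epoch $1$, pull each arm $s_1$ times and then play the leader.
- In epoch $2$, run Certify$(L)$ with $v=\phi^2$. If it accepts, play the accepted arm until round $T$. Otherwise run Grid$(m,0)$.

This uses at most $m+2\le M$ retrainings.

The event $A=\{\max_i|B_{2,i}|\le1/L\}$ fails with probability at most $2Ke^{-L^3/(2\sigma^2)}=o(1/T)$. On $A$, the biased mean of a suboptimal arm exceeds that of a best arm by at most $2/L\le L^{-1/8}$. By Lemma 1(a), such an arm is accepted with probability at most $2/T$. Certify ends within $\tilde O(1)$ rounds of the start, so the worst-case regret is $\tilde O(T^{\rho_m})$.

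On a regular instance, Lemma 2 bounds the cost of epochs $0$ and $1$ by
$$(K+1)s_1+Ks_2e^{-\Omega(L^{\alpha/2})}=o(L).$$
On $A$, Lemma 1(b) shows that Certify costs at most $(1+o(1))\phi^2C(\mu)L$ and rejects with probability $o(1)$. As in (a), all later biases are at most $\Delta_{\min}/4$ in absolute value, except with probability $o(1/T)$. By Lemma 3(b), the grid contributes $o(L)$. □

### B.2 Proof of Theorem 6

Let $\theta=(1/2,\dots,1/2)$. Fix regular instances $\mu,\mu'$ with different best arms. We first show that there is $\kappa>0$ such that, for all integers $1\le u\le T$,
$$\mathbb P_\theta(t_1\ge u)\ge\tfrac12\quad\Longrightarrow\quad\mathcal R_T(\mu)+\mathcal R_T(\mu')\ge\kappa u.\tag{8}$$

One of the two best arms is pulled at most $u/2$ times by round $u$. So for one of them, say the best arm $i$ of $\mu$, the event $E=\{t_1\ge u,\ N_i(u)\le u/2\}$ has $\mathbb P_\theta(E)\ge1/4$. On $E$, the first $u$ rounds lie in epoch $0$. Its information between $\theta$ and $\mu$ is thus at most $K/(2\sigma^2)$. By Lemma 4, $\mathbb P_\mu(E)$ is at least a positive constant. On $E$, the regret under $\mu$ is at least $\Delta_{\min}u/2$. This proves (8).

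**(a)** For $0<x<x^\star$, Lemma 5 gives $\mathbb P_\theta(t_1\le T^x)\to0$. Apply (8) with $u=\lfloor T^x\rfloor$, and let $x\uparrow x^\star$.

**(b)** Suppose that $f=O(L^{1/\alpha})$ along an infinite sequence of horizons, and restrict to that sequence. By (8), there is an integer $u_1=O(L^{1/\alpha})$ with $\mathbb P_\theta(t_1\le u_1)\ge1/2$.

There is also $\eta\in(0,1)$ with $\mathbb P_\theta(t_2\le T^\eta)\to0$. If $m=0$, this holds because $t_2=T$. If $m\ge1$, choose $\eta$ with $F_{m-1}(\eta)>\rho$ and apply Lemma 5 with $j=2$.

Let $u_2=\lfloor T^\eta\rfloor$. For each large $T$, there is $i\in\{1,2\}$ such that
$$E=\{t_1\le u_1,\ t_2\ge u_2,\ N_i(u_2)\le u_2/2\}$$
has $\mathbb P_\theta(E)\ge1/5$. With $\tau=u_2$, its information between $\theta$ and $\theta+de_i$ is at most $d^2(1+u_1^\alpha)/(2\sigma^2)$. Since $u_1^\alpha=O(L)$, this is at most $\eta L/2$ for a small constant $d\in(0,1/2)$ independent of $T$.

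Lemma 4 gives $\mathbb P_{\theta+de_i}(E)\ge T^{-\eta/2-o(1)}$. Hence
$$\mathcal R_T(\theta+de_1)+\mathcal R_T(\theta+de_2)\ge\frac{d\,u_2}{2}\,T^{-\eta/2-o(1)}=T^{\eta/2-o(1)}.$$
Both instances are fixed and regular, so this contradicts the assumed bound $O(f)$.

**(c)** Fix a suboptimal arm $i$ and $z<1$. Choose $\delta$ with $z(1+\delta/\Delta_i)^2<1$. Let $N=2\phi^2zL/\Delta_i^2$ and $E=\{N_i(T)\le N\}$.

Consistency and (5) give $\mathbb P_{\mu^+}(E)\le T^{-1+o(1)}$. The information of $E$ is at most
$$\frac{N(\Delta_i+\delta)^2}{2\phi^2}=z(1+\delta/\Delta_i)^2L.$$
By (4), $\mathbb P_\mu(E)\to0$. Summing over $i$ and letting $z\uparrow1$ completes the proof. □
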